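\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\abs}[1]{| #1 |}

\title{The exact adaptive minimax of the proximal point method:\\
a short proof by running means}
\author{Claude}
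\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider methods for a maximal monotone inclusion $0\in M(x)$ that evaluate
the resolvent $K$ times and combine the answers affinely, with arbitrary
memory and adaptivity. The main theorem of Jia, Shehu and Yao says that the
best worst-case residual is exactly $d_0/(K+1)$, where $d_0$ is the initial
distance to the solution set. It also says that on one explicit instance the
Fej\'er polynomial is the unique optimal polynomial at each step $k\le K$,
with residual $1/\sqrt{(K+1)(k+1)}$. We give a short, self-contained proof.
For the upper bound we observe that Halpern's iterates and their reflections
are the running means of one sequence and of its shift. Helmert's identity
for the sample variance then gives the sharp constant at once, with no
potential function. For the lower bound we observe that the reflection orbit
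of the instance follows mutually perpendicular edges of a cube, so that
Pythagoras' theorem gives the normalization, all the floors and uniqueness.
The argument also fills a gap. The original upper bound uses an
averaged-reflection estimate that holds for linear $M$ but fails for
$M=\partial\abs{\cdot}$ on the real line.
\end{abstract}

\noindent\textbf{Keywords.} proximal point method, Anderson acceleration,
Halpern iteration, minimax complexity, Fej\'er polynomial, Helmert's identity

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47H09, 47J25, 65K05, 68Q25

\section{Introduction}

Let $M$ be a maximal monotone operator on a real Hilbert space. The proximal
point method \cite{rockafellar} looks for a zero of $M$ by iterating the
resolvent,
\[
y_{k+1}=J(y_k),\qquad J=(I+M)^{-1}.
\]
In the worst case its residual $r(y_k)=J(y_k)-y_k$ has order $d_0/\sqrt k$
\cite{guyang}. Anderson acceleration and related schemes try to do better by
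recombining earlier values of $J$, which raises the question:

\begin{quote}
\emph{How small a residual can $K$ resolvent evaluations guarantee, if their
outputs may be combined affinely in any way?}
\end{quote}

The answer is $d_0/(K+1)$. Jia, Shehu and Yao
\cite[Theorem~4.4 and Corollary~4.5]{jsy} state it together with an extremal
instance, the exact optimum on that instance at every step, and the
uniqueness of the optimal polynomial. This paper derives all of these from
elementary identities for sums of squares.

\subsection{Contributions}

The methods considered form the class $\Aa_\infty$ of
Definition~\ref{def:class}.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3.2em]
\item \textbf{The upper bound by running means} (Section~\ref{sec:upper}).
      Halpern's recursion for $R=2J-I$ says that, for a single sequence
      $(p_j)$, the point $y_k$ is the mean of $p_0,\dots,p_k$ and $Ry_k$ is
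      the mean of $p_1,\dots,p_{k+1}$. Comparing the sums of squares of
      these two lists proves $\norm{r(y_k)}\le d_0/(k+1)$ for every $M$ with
      a zero (Theorem~\ref{thm:upper}). The bound is known; this proof of it
      is our main new idea.
\item \textbf{The lower bound by Pythagoras} (Section~\ref{sec:lower}).
      On the instance of \cite{jsy}, the residuals of
      $y_0,Ry_0,\dots,R^Ky_0$ are orthogonal and equally long
      (Lemma~\ref{lem:cube}). This gives one formula for the residual of
      every polynomial method, which contains all three parts of
      \cite[Theorem~4.4]{jsy} (Theorem~\ref{thm:main}). The minimax value
      follows (Corollary~\ref{cor:value}).
\item \textbf{A correction and a converse.} The averaged reflection does not
      attain the minimax value on nonlinear problems, contrary to
      \cite[Theorem~3.1]{jsy} (Remark~\ref{rem:counter}). The orthogonality
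      in C2 holds on every linear instance that is equally hard
      (Proposition~\ref{prop:rigid}). Neither fact is used in the main proof.
\end{enumerate}

\subsection{Related work}\label{sec:related}

\textbf{Upper bounds.} The iteration we use is Halpern's \cite{halpern}. It
was studied by Wittmann \cite{wittmann} as a nonlinear counterpart of
Ces\`aro averaging. Its sharp rate is due to Lieder \cite{lieder} and, for an
equivalent proximal scheme, to Kim \cite{kim}. The shortest proofs we know
use a potential function \cite{diakonikolas,ryuyin,parkryu}. In our notation
one introduces
\begin{equation}\label{eq:potential}
(k+1)^2\norm{r(y_k)}^2-(k+1)\inner{r(y_k)}{Jy_k-y_0},
\end{equation}
substitutes the recursion, and checks by expansion that each decrement is a
multiple of a monotonicity inequality. One more monotonicity inequality and
Young's inequality finish the proof. Recent treatments also proceed by
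verifying such certificates \cite{simpleproofs,lyapunov,yoongrimmer}. Yoon,
Ryu and Grimmer \cite{hinv} show that the multipliers in the certificate are
unique, and our proof does use the same inequalities with the same weights.
What it removes is the need to find and verify a certificate.

\textbf{Lower bounds.} The matching lower bound was first proved by Park and
Ryu \cite{parkryu}, for span methods and then for all deterministic methods.
They track supports under a translated signed cyclic shift and project the
final residual; see also \cite[Section~3]{jangryu}. The spectral instance,
the per-step floors and the uniqueness of the Fej\'er polynomial come from
\cite{jsy}. The proof there uses Lagrange interpolation and a cosecant sum,
the latter obtained by differentiating a cotangent expansion. For the
per-step floor it also uses the orthogonality of powers of the nodes. We keep
this last ingredient and show that it makes the others unnecessary.

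\textbf{Running means.} Lemma~\ref{lem:helmert} is classical. It expresses
the orthogonality of Helmert's transformation \cite{helmert}, and its
one-step form is Welford's update for the sample variance \cite{welford}.
Extrapolated points resembling our $p_j$ are familiar from the analysis of
accelerated gradient methods \cite{fista}. We have not seen the identity
applied to Halpern's iteration before.

\subsection{Notation}

Throughout, $M$ is maximal monotone on a real Hilbert space $\Hh$, the set
$Z=\zer M$ is nonempty, and $d_0=\dist(y_0,Z)$. We put
\[
J=(I+M)^{-1},\qquad R=2J-I,\qquad r(y)=Jy-y=\tfrac12(Ry-y),
\]
and write $L$ for $J$ when it is linear. From monotone operator theory we
need only the standard facts that $R$ is everywhere defined and nonexpansive,
and that its fixed points form the closed convex set $Z$
\cite[Chapter~23]{bc}.

\section{The class $\Aa_\infty$ and running means}

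\subsection{Polynomial reduction}

\begin{definition}[The class $\Aa_\infty$, after \cite{jsy}]\label{def:class}
A method in $\Aa_\infty$ starts from $y_0$ and makes the evaluations
$x_k=J(v_k)$, $k=0,1,\dots$. Its query $v_k$ and its iterate $y_k$ must lie
in $\aff\{y_0,x_0,\dots,x_{k-1}\}$ and are otherwise arbitrary. The method is
\emph{non-adaptive} if the affine coefficients are fixed in advance.
\end{definition}

\begin{lemma}[Polynomial reduction]\label{lem:poly}
If $R$ is linear, the iterates of any method in $\Aa_\infty$ satisfy
\[
y_k\in A_k:=\aff\{y_0,Ry_0,\dots,R^ky_0\}.
\]
Equivalently, $y_k=Q(L)y_0$ for a real polynomial $Q$ with $Q(1)=1$ and
$\deg Q\le k$.
\end{lemma}
\begin{proof}
We have $A_k\subseteq A_{k+1}$, and $J=(I+R)/2$ maps $A_k$ into $A_{k+1}$.
So if $x_0,\dots,x_{k-1}\in A_k$, which is vacuous for $k=0$, then
$v_k,y_k\in A_k$ and $x_0,\dots,x_k\in A_{k+1}$. For the second form,
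substitute $R=2L-I$.
\end{proof}

\subsection{Helmert's identity}

A sum of squares is determined by the length of the final mean and the
lengths of the steps between running means.

\begin{lemma}[Helmert's identity]\label{lem:helmert}
Let $a_0,\dots,a_k\in\Hh$ have running means $m_j=(a_0+\dots+a_j)/(j+1)$.
Then
\begin{equation}\label{eq:helmert}
\sum_{j=0}^k\norm{a_j}^2
=(k+1)\norm{m_k}^2+\sum_{j=1}^k j(j+1)\norm{m_j-m_{j-1}}^2 .
\end{equation}
\end{lemma}
\begin{proof}
With $h=m_j-m_{j-1}$ we have $a_j=m_j+jh$ and $m_{j-1}=m_j-h$. The cross
terms therefore cancel in
\[
\norm{a_j}^2+j\norm{m_{j-1}}^2=(j+1)\norm{m_j}^2+j(j+1)\norm h^2 .
\]
Sum over $j=1,\dots,k$ and use $m_0=a_0$.
\end{proof}

\section{The uniform upper bound is $d_0/(K+1)$}\label{sec:upper}

Halpern's iteration for the reflected resolvent is
\begin{equation}\label{eq:halpern}
(k+2)\,y_{k+1}=y_0+(k+1)\,Ry_k,\qquad k\ge0 .
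\end{equation}
It is a non-adaptive member of $\Aa_\infty$: take $v_k=y_k$, so that
$Ry_k=2x_k-y_k$.

\begin{theorem}[The sharp rate of Lieder and Kim]\label{thm:upper}
For every maximal monotone $M$ with a zero and every $k\ge0$, the iterates
\eqref{eq:halpern} satisfy $\norm{r(y_k)}\le d_0/(k+1)$.
\end{theorem}
\begin{proof}
Move the origin to the point of $Z$ nearest to $y_0$. This preserves
\eqref{eq:halpern}, and now $R0=0$ and $\norm{y_0}=d_0$. Let $(p_j)$ be the
sequence with running means $(y_j)$, that is, $p_0=y_0$ and
$p_j=(j+1)y_j-jy_{j-1}$. By \eqref{eq:halpern},
\begin{equation}\label{eq:means}
y_j=\frac{p_0+\dots+p_j}{j+1},\qquad
Ry_j=\frac{p_1+\dots+p_{j+1}}{j+1}\qquad(j\ge0).
\end{equation}
Thus shifting the list $p_0,\dots,p_k$ to $p_1,\dots,p_{k+1}$ applies $R$ to
each of its running means. Since $R$ is nonexpansive and fixes $0$, this
increases no term on the right of \eqref{eq:helmert}. Hence
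\[
\norm{p_1}^2+\dots+\norm{p_{k+1}}^2\ \le\ \norm{p_0}^2+\dots+\norm{p_k}^2,
\]
which says that $\norm{p_{k+1}}\le\norm{p_0}=d_0$. By \eqref{eq:means},
\[
\norm{r(y_k)}=\frac{\norm{p_{k+1}-p_0}}{2(k+1)}\le\frac{d_0}{k+1}.\qedhere
\]
\end{proof}

\begin{remark}[Linear problems]\label{rem:linear}
If $R$ is linear, \eqref{eq:means} gives $p_{j+1}=Rp_j$. Halpern's iterate is
then the \emph{averaged reflection}
$\hat y_k=\frac1{k+1}\sum_{j=0}^kR^jy_0$, and the last line of the proof is
the telescoping argument of \cite[Theorem~3.1]{jsy}.
\end{remark}

\begin{remark}[The averaged reflection fails on nonlinear problems]
\label{rem:counter}
In \cite[Theorem~3.1]{jsy} the bound $\norm{r(\hat y_K)}\le d_0/(K+1)$ is
asserted for every $M$, and it supplies the upper half of
\cite[Corollary~4.5]{jsy}. Its proof moves $R$ through an average, and the
assertion is false in general. Take $M=\partial\abs{\cdot}$ on $\R$. Then
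$Z=\{0\}$, and for $y\ge1$ we have $r(y)=-1$ and $Ry=y-2$. For an integer
$m\ge2$, the orbit of $y_0=2m$ is $2m,2m-2,\dots,2,0,0,\dots$, with sum
$m(m+1)$. For $K+1=m(m+1)$ we get $\hat y_K=1$, so
\[
\abs{r(\hat y_K)}=1>\frac2{m+1}=\frac{d_0}{K+1}.
\]
This residual even exceeds $d_0/(2\sqrt{K+1})$. A different method, such as
\eqref{eq:halpern}, is therefore needed to attain the minimax value.
\end{remark}

\section{The exact adaptive minimax}\label{sec:lower}

Fix $K\ge1$ and put $n=K+1$. We identify $\R^{2n}$ with $\C^n$. In
Lemma~\ref{lem:cube} and Theorem~\ref{thm:main} we use the Hermitian product,
which induces the same norm and lets us treat complex polynomials as well.

\subsection{The extremal instance}

\begin{definition}[The instance of \cite{jsy}]\label{def:instance}
For $0\le j<n$ let $\phi_j=(2j+1)\pi/n$ and $\omega_j=e^{i\phi_j}$, so that
$\omega_j^n=-1$. On the $j$th coordinate of $\C^n$, the maximal monotone
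operator $M_K^\star$ is multiplication by $-i\tan(\phi_j/2)$, or the normal
cone of $\{0\}$ if $\phi_j=\pi$. Equivalently,
\[
R=\diag(\omega_0,\dots,\omega_{n-1}),\qquad L=(I+R)/2 .
\]
The starting point $y_0^\star$ is any vector whose $j$th coordinate has
modulus $\frac1n\csc(\phi_j/2)=2/(n\abs{\omega_j-1})$ for each $j$.
\end{definition}

\begin{lemma}[The orbit follows the edges of a cube]\label{lem:cube}
The vectors $g_l=r(R^ly_0^\star)=R^lr(y_0^\star)$, $0\le l<n$, are pairwise
orthogonal, and $\norm{g_l}^2=1/n$. Moreover $Z=\{0\}$ and
$d_0=\norm{y_0^\star}=1$.
\end{lemma}
\begin{proof}
Every coordinate of $g_0=\frac12(R-I)y_0^\star$ has modulus $1/n$, so
\[
\inner{g_l}{g_m}=\frac1{n^2}\sum_{j=0}^{n-1}\omega_j^{\,l-m}.
\]
This is $1/n$ if $l=m$. Otherwise it is $0$, being a geometric sum of $n$
terms whose ratio is an $n$th root of unity different from $1$. Since
$R^n=-I$, the only fixed point of $R$ is $0$, and
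\[
g_0+\dots+g_{n-1}=\tfrac12(R^n-I)y_0^\star=-y_0^\star .
\]
Pythagoras' theorem gives $\norm{y_0^\star}=1$.
\end{proof}

Thus the orbit travels from $y_0^\star$ to $-y_0^\star$ in $n$ perpendicular
steps $2g_l$ of equal length.

\subsection{The exact instance minimax}

\begin{theorem}[Exact residuals on the extremal instance]\label{thm:main}
Consider $(M_K^\star,y_0^\star)$ and let $0\le k\le K$. Let $Q$ be a real or
complex polynomial with $Q(1)=1$ and $\deg Q\le k$, and write
$P(u)=Q(\frac{1+u}2)=\sum_{l=0}^kc_lu^l$. Then
\begin{equation}\label{eq:exact}
\norm{(L-I)Q(L)y_0^\star}^2
=\frac1{(K+1)(k+1)}+\frac1{K+1}\sum_{l=0}^k\Big|c_l-\frac1{k+1}\Big|^2 .
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lower bound.} For $k=K$ we have
      $\norm{(L-I)Q(L)y_0^\star}\ge1/(K+1)$. No method in $\Aa_\infty$
      achieves $\norm{r(y_K)}<1/(K+1)$ on this instance.
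\item \textbf{Attainment and uniqueness.} The polynomial bound in (i) is an
      equality if and only if $P$ is the Fej\'er polynomial
      $\frac1{K+1}\sum_{l=0}^Ku^l$. The best residual over $\Aa_\infty$ is
      thus $1/(K+1)$, and the averaged reflection attains it.
\item \textbf{Per-step floor.} For each $k\le K$ we have
      $\norm{(L-I)Q(L)y_0^\star}\ge1/\sqrt{(K+1)(k+1)}$, with equality if
      and only if $P(u)=\frac1{k+1}\sum_{l=0}^ku^l$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $Q(L)=P(R)$, Lemma~\ref{lem:cube} gives
\[
\norm{(L-I)Q(L)y_0^\star}^2=\Big\|\sum_{l=0}^kc_lg_l\Big\|^2
=\frac1{K+1}\sum_{l=0}^k\abs{c_l}^2 .
\]
The $c_l$ sum to $P(1)=1$, so
$\sum_l\abs{c_l}^2=\frac1{k+1}+\sum_l\abs{c_l-\frac1{k+1}}^2$. This proves
\eqref{eq:exact} and hence (iii). Parts (i) and (ii) are the case $k=K$;
Lemma~\ref{lem:poly} and Remark~\ref{rem:linear} turn them into statements
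about methods.
\end{proof}

\subsection{Consequences: the minimax value and the hardest instances}

\begin{corollary}[The minimax value]\label{cor:value}
Let the supremum below run over all $(\Hh,M,y_0)$ with $d_0=1$, and the
infimum over either $\Aa_\infty$ or its non-adaptive members. In both cases
\[
\inf_{\text{methods}}\ \sup_{(\Hh,M,y_0)}\ \norm{r(y_K)}=\frac1{K+1}.
\]
The infimum is attained by \eqref{eq:halpern}, which equals the averaged
reflection on linear problems.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives ``$\le$''. Theorem~\ref{thm:main}(i) gives
``$\ge$'', since $d_0=1$ by Lemma~\ref{lem:cube}.
\end{proof}

This completes the proof of the main theorem. We add a converse to
Lemma~\ref{lem:cube}. It is a counterpart, for all linear resolvents, of the
uniqueness of the extremal spectral measure sketched in
\cite[Remark~4.8]{jsy}.

\begin{proposition}[Every hardest linear instance is a cube]\label{prop:rigid}
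Let $R$ be linear and nonexpansive on a real Hilbert space, and let
$\norm{y_0}=1$. If $\norm{r(y)}\ge1/n$ for all $y\in A_K$, then
$R^ny_0=-y_0$, and the vectors $g_l=r(R^ly_0)$, $0\le l<n$, are pairwise
orthogonal with $\norm{g_l}^2=1/n$.
\end{proposition}
\begin{proof}
We have $r(\hat y_K)=(R^ny_0-y_0)/(2n)$ and $\norm{R^ny_0}\le1$, so the
hypothesis forces $R^ny_0=-y_0$. Hence $-y_0/n$ is the shortest vector in
$r(A_K)=\aff\{g_0,\dots,g_K\}$, and so $y_0$ is orthogonal to all the
differences $g_{l-1}-g_l$, $1\le l\le K$. On the span of the orbit, $R$ is
nonexpansive with $R^n=-I$, so it is an isometry. Therefore, for
$1\le l\le K$,
\[
2\inner{g_l}{g_0}=\inner{Rg_{l-1}}{Ry_0}-\inner{g_l}{y_0}
=\inner{g_{l-1}-g_l}{y_0}=0 .
\]
Applying powers of $R$ shows that the $g_l$ are pairwise orthogonal and
equally long. Their sum is the unit vector $-y_0$.
\end{proof}

\begin{remark}[Relation to Park--Ryu]
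In the orthonormal basis $e_l=-\sqrt n\,g_l$ of the real span of the orbit,
$R$ is the signed cyclic shift
$e_0\mapsto e_1\mapsto\dots\mapsto e_{n-1}\mapsto-e_0$, and
$y_0=(e_0+\dots+e_{n-1})/\sqrt n$. On that span, the instance of \cite{jsy}
is therefore the nonexpansive worst case of \cite{parkryu} in other
coordinates.
\end{remark}

\section{Discussion and open problems}

\textbf{What has been simplified.} The lower bound needs one geometric sum
and Pythagoras' theorem. The Lagrange basis, its values at $1$, the cotangent
expansion and the separate equality analysis of \cite{jsy} all disappear. The
identity $\sum_j\csc^2(\phi_j/2)=n^2$, an input there, is now a by-product:
it says that $\norm{y_0^\star}=1$. In the upper bound, the potential
\eqref{eq:potential}, the expansion of its decrement and the closing use of
Young's inequality are replaced by \eqref{eq:means} and the triangle
inequality. The only expansion left is the one line in
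Lemma~\ref{lem:helmert}, which involves neither the operator nor the
algorithm. The weights $j(j+1)$ of the earlier certificates turn out to be
the coefficients of Helmert's identity.

\textbf{Scope.} We have treated the minimax theorem of \cite{jsy}. Its
results on spectral gaps, safeguarding and structured problems are separate
statements and are not examined here.

\textbf{An open problem.} Halpern's iteration is one of many methods that
attain $d_0/(K+1)$, and the extremal fixed-step ones are indexed by certain
trees \cite{yoongrimmer}. A sum of squares likewise has many orthogonal
decompositions besides \eqref{eq:helmert}. Can the whole classification be
recovered by running the proof of Theorem~\ref{thm:upper} with other
decompositions?

\begin{thebibliography}{99}\small

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

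\bibitem{fista} A.~Beck and M.~Teboulle, A fast iterative
shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J.
Imaging Sci.} 2 (2009), 183--202.

\bibitem{simpleproofs} D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud,
A.~Dieuleveut and A.~Taylor, Finding simple proofs for first-order
optimization, arXiv:2607.08753, 2026.

\bibitem{diakonikolas} J.~Diakonikolas, Halpern iteration for near-optimal
and parameter-free monotone inclusion and strong solutions to variational
inequalities, \emph{Proc. COLT}, 2020; arXiv:2002.08872.

\bibitem{guyang} G.~Gu and J.~Yang, Tight sublinear convergence rate of the
proximal point algorithm for maximal monotone inclusion problems, \emph{SIAM
J. Optim.} 30 (2020), 1905--1921.

\bibitem{halpern} B.~Halpern, Fixed points of nonexpanding maps, \emph{Bull.
Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{helmert} F.~R. Helmert, Die Genauigkeit der Formel von Peters zur
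Berechnung des wahrscheinlichen Beobachtungsfehlers directer Beobachtungen
gleicher Genauigkeit, \emph{Astron. Nachr.} 88 (1876), 113--132.

\bibitem{jangryu} U.~Jang and E.~K. Ryu, Higher-order derivatives do not
accelerate the computation of fixed points, arXiv:2607.05947, 2026.

\bibitem{jsy} Z.~Jia, Y.~Shehu and Y.~Yao, Anderson acceleration of the
proximal point method: the exact adaptive minimax, a spectral phase
transition, and optimal safeguarding, arXiv:2607.24643, July 2026.

\bibitem{kim} D.~Kim, Accelerated proximal point method for maximally
monotone operators, \emph{Math. Program.} 190 (2021), 57--87.

\bibitem{lieder} F.~Lieder, On the convergence rate of the Halpern-iteration,
\emph{Optim. Lett.} 15 (2021), 405--418.

\bibitem{parkryu} J.~Park and E.~K. Ryu, Exact optimal accelerated complexity
for fixed-point iterations, \emph{Proc. ICML}, PMLR 162 (2022), 17420--17457.

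\bibitem{rockafellar} R.~T. Rockafellar, Monotone operators and the proximal
point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{ryuyin} E.~K. Ryu and W.~Yin, \emph{Large-Scale Convex Optimization:
Algorithms \& Analyses via Monotone Operators}, Cambridge University Press,
2022.

\bibitem{welford} B.~P. Welford, Note on a method for calculating corrected
sums of squares and products, \emph{Technometrics} 4 (1962), 419--420.

\bibitem{wittmann} R.~Wittmann, Approximation of fixed points of nonexpansive
mappings, \emph{Arch. Math.} 58 (1992), 486--491.

\bibitem{yoongrimmer} T.~Yoon and B.~Grimmer, A theory of composition and
duality of extremal optimal fixed-point algorithms, arXiv:2605.02231, 2026.

\bibitem{hinv} T.~Yoon, E.~K. Ryu and B.~Grimmer, H-invariance theory: a
complete characterization of minimax optimal fixed-point algorithms,
arXiv:2511.14915, 2025.

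\bibitem{lyapunov} T.~Yoon, J.~J. Suh, E.~D.~H. Nguyen, B.~Ying and S.~Ma,
Toward a systematic understanding and interactive search of Lyapunov-style
proofs in optimization, arXiv:2606.26077, 2026.

\end{thebibliography}

\end{document}
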